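\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,hyperref}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{notes}[lemma]{Note}
\newcommand{\E}{\mathbb E}
\newcommand{\bN}{\beta_{\rm N}}
\newcommand{\Proof}{\noindent{\it Proof.} }
\DeclareMathOperator{\sech}{sech}

\title{Replica symmetry on the high temperature side of the Nishimori manifold
in mean field mixed $p$-spin glasses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gauge theory excludes replica-symmetry breaking on the Nishimori manifold
$\beta\Delta_p^2=\mu_p$, where $\mu_p$ and $\Delta_p^2$ are the rescaled mean and variance of the
$p$-spin couplings. The high temperature side $\beta\le\bN:=\min_p\mu_p/\Delta_p^2$ of this manifold is
studied for mean field Ising models with finitely many values of $p$. It is proven that every such model is
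replica symmetric for $\beta\le\bN/4$, whatever the degrees and the strengths of its interactions.
The factor $4$ is unnecessary if $\Delta_{p+1}^2\le(p-1)\Delta_p^2$ for all $p\ge2$. This class contains
the Sherrington-Kirkpatrick model in a biased Gaussian random field. In general the factor cannot be
replaced by $1$. A $\mathbb Z_2$-symmetric mixture with unequal ratios $\mu_p/\Delta_p^2$ is constructed,
in which ferromagnetic order and replica-symmetry breaking coexist on an interval of $\beta<\bN$.
\end{abstract}

\section{Introduction}
Nishimori's gauge theory gives exact information on a spin glass when the temperature is matched to
the bias of the couplings \cite{N}. In a mixed $p$-spin glass there is one matching condition for each $p$,
and together they define the Nishimori manifold (NM). Itoi and Sakamoto have used the gauge theory of
these models for two purposes \cite{IS}. They bound the magnetization at every temperature in terms of its value
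on the NM, and they study the self-averaging of the overlaps on the NM, that is, the absence of
replica-symmetry breaking (RSB). The first of these arguments leaves the manifold, but the second does not.

One expects replica symmetry to survive when the temperature or any ferromagnetic bias is raised from the NM.
For the $\pm J$ model, Nishimori and Sherrington have argued that a mixed phase, in which ferromagnetism
coexists with RSB, can only lie below the Nishimori line \cite{NS}. Nishimori has suggested that
the magnetization exceeds the overlap above the line \cite{N2}. Replica calculations for
multispin models with ferromagnetic interactions are found in \cite{GNS}.

Rigorous results for mean field models are of two kinds. On the NM, the replica symmetric formula
is known \cite{KM,LMLKZ,BM}, and its proofs use identities which fail off the manifold. Off the NM, there are
Parisi-type formulas \cite{C14,CCM}, but one still has to decide whether their optimizers are replica symmetric.
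For the Sherrington-Kirkpatrick (SK) model, the de Almeida-Thouless (AT) condition \cite{AT} decides this.
This was proven by Chen in a centered Gaussian field \cite{C21} and by Lopatto in a uniform field \cite{L};
see also \cite{KN}. For general mixtures the AT condition is necessary \cite{JT} but not sufficient \cite{MS},
and the replica symmetric regions found by Jagannath and Tobasco depend on the mixture \cite{JT}.

This paper asks whether the position of a model relative to the NM is enough to guarantee replica symmetry.
For the mean field models of \cite{IS}, the answer is yes up to a universal factor in the temperature, and
some factor is necessary. Let $T_{\rm N}$ be the largest of the Nishimori temperatures $\Delta_p^2/\mu_p$.
We prove that every finite mixture is replica symmetric for $T\ge4T_{\rm N}$. The same holds for
all $T\ge T_{\rm N}$ under a uniqueness condition for the mean field equation on the NM, which we
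verify for an explicit class of mixtures. Neither result requires weak disorder. Finally, we construct a
mixture, with unequal Nishimori temperatures, which has a mixed phase at temperatures above $T_{\rm N}$.

\section{Mean field mixed $p$-spin glasses}
\subsection{Definitions}
Let $Q$ be a finite set of positive integers. For $\sigma\in\{1,-1\}^L$ and $A\subset\{1,\dots,L\}$, write
$\sigma_A=\prod_{i\in A}\sigma_i$. The Hamiltonian is
\begin{equation}
H(\sigma):=-\sum_{p\in Q}\sum_{|A|=p}\big(L^{(1-p)/2}\Delta_p\,g_A+L^{1-p}\mu_p\big)\sigma_A ,
\end{equation}
where the $g_A$ are independent standard Gaussian variables. Throughout, $\mu_p>0$ and $\Delta_p\ge0$
for $p\in Q$, and $\Delta_p>0$ for at least one $p\ge2$. Put $\Delta_p=0$ for $p\notin Q$.
For $\beta>0$, let $\psi_L:=L^{-1}\log\sum_\sigma e^{-\beta H(\sigma)}$. Gibbs expectations of independent
replicas are denoted by $\langle\cdot\rangle$. The magnetization and the overlap are
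$$
m_L:=\frac1L\sum_i\sigma_i,\qquad R_{1,2}:=\frac1L\sum_i\sigma_i^1\sigma_i^2 .
$$
The $p$-th order parameters of \cite{IS} differ from the $p$-th powers of these by $O(1/L)$. Define
\begin{equation}
\xi(t):=\beta^2\sum_{p\in Q}\frac{\Delta_p^2}{p!}t^p,\qquad
\eta(t):=\beta\sum_{p\in Q}\frac{\mu_p}{p!}t^p,\qquad
\bN:=\min_{p:\Delta_p>0}\frac{\mu_p}{\Delta_p^2}.
\end{equation}
Then $-\beta H(\sigma)=G(\sigma)+L\eta(m_L)+O(1)$, where $G$ is a centered Gaussian process with covariance
$L\xi(R_{1,2})+O(1)$. Both $\xi''$ and $\eta''$ are positive on $(0,1]$. The NM is given by $\eta=\xi$.
The inequality $\beta\le\bN/c$ means that $\eta-c\xi$ has nonnegative coefficients.

Let $z,z'$ be independent standard Gaussian variables. For $a,b\ge0$, put
$$
X=X_{a,b}:=\sqrt a\,z+b,\qquad \bar m(a,b):=\E\tanh X,\qquad \bar q(a,b):=\E\tanh^2X .
$$
Write $B_f(t,s):=f(t)-f(s)-f'(s)(t-s)$. Whenever a pair $(m,q)\in[0,1]^2$ is given, $X$, $\bar m$ and $\bar q$ are
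understood at
$$
a=\xi'(q),\qquad b=\eta'(m).
$$
The replica symmetric functional is
\begin{equation}
\Phi(m,q):=\E\log2\cosh X+\tfrac12B_\xi(1,q)+\eta(m)-m\eta'(m).
\end{equation}
Gaussian integration by parts gives
\begin{equation}
\partial_m\Phi=\eta''(m)(\bar m-m),\qquad \partial_q\Phi=\tfrac12\xi''(q)(q-\bar q).\label{grad}
\end{equation}

\subsection{Parisi formula with ferromagnetic interactions}
For a probability measure $\nu$ on $[0,1]$, let $\varphi_\nu$ solve
$$
\partial_t\varphi_\nu+\tfrac12\xi''(t)\big(\partial_x^2\varphi_\nu+\nu[0,t](\partial_x\varphi_\nu)^2\big)=0,
\qquad\varphi_\nu(1,x)=\log2\cosh x,
$$
and put $P(\nu,b):=\E\varphi_\nu(0,X_{\xi'(0),b})-\frac12\int_0^1t\xi''(t)\nu[0,t]dt$.
We use three known results.

\medskip\noindent
(P1) The pressure $L^{-1}\E\log\sum_\sigma e^{G(\sigma)+Lbm_L}$ converges to $P(b):=\min_\nu P(\nu,b)$
\cite{T,P14}. The functional is continuous, and strictly convex in $\nu$, so that the minimizer $\nu_b$ is unique \cite{AC}.

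\medskip\noindent
(P2) $P(b)$ is convex in $b$ and in $(\Delta_p)_{p\in Q}$. If $\Delta_p>0$, then \cite{T2,P08}
$$
\frac{\partial P(b)}{\partial\Delta_p}=\frac{\beta^2\Delta_p}{p!}\Big(1-\int t^pd\nu_b\Big).
$$

\medskip\noindent
(P3) Given $q$ and $b$, put $a=\xi'(q)$ and
\begin{equation}
S(v):=1-e^{-v/2}\,\E\frac{\sech(X+\sqrt v\,z')}{\cosh X},\qquad v\ge0,\label{S}
\end{equation}
$$
\Gamma(t):=\begin{cases}
\E\big[\E_{z'}\tanh\big(X_{\xi'(t),b}+\sqrt{a-\xi'(t)}\,z'\big)\big]^2,&t\le q,\\
S(\xi'(t)-a),&t\ge q.\end{cases}
$$
Then $\nu_b=\delta_q$ if and only if
\begin{equation}
W(t):=\int_q^t\xi''(r)(\Gamma(r)-r)dr\le0\quad\text{for all }t\in[0,1].\label{crit}
\end{equation}
In that case $q=\bar q$, and the AT condition $\xi''(q)\E\sech^4X\le1$ holds.

\medskip\noindent
Statement (P3) is the one-atom case of \cite[Proposition 1.1]{JT}; see also \cite{C17}. It is stated there for
$\xi'(0)=0$. A term with $p=1$ only averages the functional over the field. Strict convexity and the first
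variation formula \cite[Lemma 3.2]{JT}, from which the criterion follows, are preserved by this average.

Define
$$
F(m):=P(\eta'(m))+\eta(m)-m\eta'(m),
$$
and let $\cal M$ be the set of its maximizers on $[0,1]$. Evaluating $P(\delta_q,b)$ shows that
$F(m)\le\Phi(m,q)$, with equality exactly when $\nu_{\eta'(m)}=\delta_q$.
We call the model {\it replica symmetric} if $\nu_{\eta'(m)}$ is a point mass for every $m\in\cal M$.
The next lemma is a variant of Chen's formula \cite{C14}.

\begin{lemma}\label{pressure}
The limit $p_\infty:=\lim_L\E\psi_L$ equals $\max F$, and the distance from $|m_L|$ to $\cal M$ tends to zero in
probability under $\E\langle\cdot\rangle$. If $m\in\cal M$ and $\nu_{\eta'(m)}=\delta_q$, then
\begin{equation}
m=\E\tanh X,\qquad q=\E\tanh^2X,\qquad\xi''(q)\,\E\sech^4X\le1.\label{RSeq}
\end{equation}
\end{lemma}
\Proof
By Gaussian concentration, the pressure of a finite union of sets of configurations is asymptotically the largest of
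their pressures. The processes $G(-\sigma)$ and $G(\sigma)$ have the same law. Hence, for $b\ge0$, the limit in (P1)
is unchanged by the restriction $m_L\ge0$. On $[0,1]$ the function $\eta$ lies above its tangent at $m$, so
$\liminf\E\psi_L\ge F(m)$.

Conversely, if $\big||m_L|-m\big|\le\epsilon$, then
$$
\eta(m_L)\le\eta(|m_L|)\le\eta(m)+\eta'(m)(|m_L|-m)+C\epsilon^2.
$$
Treating the two signs of $m_L$ separately, we see that these configurations have limiting pressure at most
$F(m)+C\epsilon^2$. A finite covering of $[0,1]$ gives the first two claims.

Suppose that $\nu_b=\delta_q$ at $b=\eta'(m)$. The smooth function $P(\delta_q,\cdot)$ touches the convex function
$P(\cdot)$ from above at $b$. Thus $P(b')\ge P(b)+\bar m(b'-b)$ for all $b'$. The choice $b'=\eta'(\bar m)$ gives
$F(\bar m)-F(m)\ge B_\eta(\bar m,m)$. For $m\in\cal M$, this forces $\bar m=m$. The rest of (\ref{RSeq}) is in (P3). $\Box$

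\medskip
The following lemma translates properties of $\nu_b$ into statements on the fluctuations studied in \cite{IS}.

\begin{lemma}\label{variance}
{\rm(i)} Suppose that ${\cal M}=\{m\}$ and $\nu_{\eta'(m)}=\delta_q$, and that $\Delta_p,\Delta_{p'}>0$ for some $p<p'$ with
$p'$ even. Then $|m_L|\to m$ and $|R_{1,2}|\to q$ in probability.

{\rm(ii)} Suppose that $\nu_{\eta'(m)}$ is a point mass for no $m\in\cal M$, and that $\Delta_p,\Delta_{2p}>0$. Then
$$
\liminf_{L\to\infty}\E\big\langle(R_{1,2}^p-\langle R_{1,2}^p\rangle)^2\big\rangle>0.
$$
\end{lemma}
\Proof
In case (ii), put $p'=2p$. Define the random variable $e_p$ by
$\partial\psi_L/\partial\Delta_p=\beta^2\Delta_p(1-e_p)/p!$, and define $e_{p'}$ likewise. Let $K$ be the convex hull of
$$
\Big\{\Big(\int t^pd\nu_{\eta'(m)},\int t^{p'}d\nu_{\eta'(m)}\Big):m\in{\cal M}\Big\}.
$$
This set is compact, because uniqueness makes $\nu_b$ continuous in $b$.

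As a function of $(\Delta_p,\Delta_{p'})$, $\psi_L$ is convex and converges in probability to $\max F$.
The subdifferential of this maximum is the convex hull of the gradients of $F(m)$, $m\in\cal M$.
By (P2), the distance from $(e_p,e_{p'})$ to $K$ therefore tends to zero in probability. All moments of $e_p$ and $e_{p'}$
are bounded in $L$, since derivatives of $\psi_L$ lie between its difference quotients. With $r:=\langle R_{1,2}^p\rangle$,
integration by parts gives
$$
\E e_p=\E r+O(1/L),\qquad
\E\,re_p=\E\big[3r^2-2\langle R_{1,2}^pR_{1,3}^p\rangle\big]+O(1/L).
$$

In case (i), the $p$-th and $p'$-th moments of $R_{1,2}$ converge to $q^p$ and $q^{p'}$. Every limiting law of $|R_{1,2}|$ then
attains equality in H\"older's inequality, so it is $\delta_q$. The claim for $m_L$ is in Lemma \ref{pressure}.

In case (ii), the concave function $y-x^2$ is at least some $c>0$ on $K$. Since $e_p^2\ge2re_p-r^2$,
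\begin{align*}
c-o(1)&\le\E[e_{2p}-2re_p+r^2]\\
&=\E\big[\langle R_{1,2}^{2p}\rangle-r^2\big]+4\,\E\big[\langle R_{1,2}^pR_{1,3}^p\rangle-r^2\big]+o(1)
\le5\,\E\big[\langle R_{1,2}^{2p}\rangle-r^2\big]+o(1).\quad\Box
\end{align*}

\section{Replica symmetry above the Nishimori temperature}
\subsection{Gauge theory for a single spin}
For $a>0$ and $\lambda:=b/a$, the density of $X$ at $-x$ is $e^{-2\lambda x}$ times its density at $x$.
This is the gauge identity for one spin, and $\lambda=1$ is its Nishimori condition. In particular, $|X|$ has density proportional to
$e^{-x^2/2a}\cosh\lambda x$.

\begin{lemma}\label{gauge}
The function $\bar m$ is nonincreasing in $a$, and $\bar q$ is strictly increasing in $b$. If $b\ge a$, then $\bar m\ge\bar q$.
If $b\ge4a$, then
\begin{equation}
\E\log(1+e^{-2X})\le2(1-\bar m)-\tfrac34(1-\bar q).\label{log}
\end{equation}
\end{lemma}
\Proof
We have $\partial_b\bar q=-2\partial_a\bar m=2\E\tanh X\sech^2X$. This is positive for $b>0$ by the gauge identity.
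The same identity gives
$$
\bar m-\bar q=\E\tanh|X|\,(\tanh\lambda|X|-\tanh|X|),
$$
which is nonnegative for $\lambda\ge1$. For $a=0$, the inequality $\bar m\ge\bar q$ is immediate.

Put $\zeta(x):=1/(1+e^{2x})$ and $\chi:=-\log(1-\zeta)-\zeta-3\zeta^2$. Since $1-\bar m=2\E\zeta(X)$ and
$1-\bar q=4\E\zeta(X)(1-\zeta(X))$, the claim (\ref{log}) is $\E\chi(X)\le0$.
Let $x\ge0$ and $y=e^{-2x}$. From $y/2\le\zeta(x)\le1/2$ we get $\chi(x)\le-2\zeta(x)^2\le-y^2/2$.
This settles the case $a=0$. From $\zeta(-x)\ge1/2$ we get $\chi(-x)\le\log(1+1/y)-5/4\le\log(1/y)$. For $\lambda\ge4$,
$$
\chi(x)+y^\lambda\chi(-x)\le-\tfrac12y^2+y^4\log(1/y)\le0 .
$$
Integration against the density of $X$ over $x\ge0$ proves the claim. $\Box$

\medskip
On the Nishimori condition, the overlap of one spin is
$$
\rho(a):=\bar q(a,a)=1-e^{-a/2}\,\E\sech(\sqrt a\,z).
$$
The identity $\sech''=\sech-2\sech^3$ gives $\rho'(a)=\E\sech^4X_{a,a}$. Thus $\rho$ is an increasing bijection from $[0,\infty)$ to $[0,1)$.
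For the function (\ref{S}), the same identity gives
\begin{equation}
S(0)=\bar q,\qquad S<1,\qquad S'>0,\qquad S'(0)=\E\sech^4X.\label{Sprop}
\end{equation}
The second part of the next lemma says that, among the fields with $b\ge a$ and a given overlap, the Nishimori field makes $S$ largest.

\begin{lemma}\label{compare}
{\rm(i)} $S(v)\le\bar q+(1-\bar q)v$ for all $v\ge0$.

{\rm(ii)} If $b>a$, then $a_*:=\rho^{-1}(\bar q(a,b))>a$, and $S(v)\le\rho(a_*+v)$ for all $v\ge0$.
\end{lemma}
\Proof
Averaging (\ref{S}) over the sign of $z'$ gives
$$
1-S(v)=\E f_v(\sech^2X),\qquad
f_v(y):=e^{-v/2}\,\E\frac{y\cosh(\sqrt v\,z')}{1+y\sinh^2(\sqrt v\,z')}.
$$
The function $f_v$ is concave on $[0,1]$. Jensen's inequality gives
$f_v(y)\ge ye^{-v/2}\E\sech(\sqrt v\,z')\ge ye^{-v}$, and (i) follows.

In (ii), $a_*>a$ follows from Lemma \ref{gauge}. Put $X_*:=X_{a_*,a_*}$. The variables $\sech^2X$ and $\sech^2X_*$ have equal means. We claim that
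\begin{equation}
\E f(\sech^2X)\ge\E f(\sech^2X_*)\label{convex}
\end{equation}
for every continuous concave $f$. For $a=0$ this is Jensen's inequality. For $a>0$ we use the classical two-crossing argument \cite{KaN}.
Let $h$ and $h_*$ be the densities of $|X|$ and $|X_*|$. Then
$$
\frac1x\frac{d}{dx}\log\frac{h(x)}{h_*(x)}
=\int_1^\lambda\Big(\frac{\tanh rx}{x}+r\sech^2rx\Big)dr-\Big(\frac1a-\frac1{a_*}\Big).
$$
The right-hand side is strictly decreasing in $x>0$ and has a negative limit. Hence $\{h>h_*\}$ is a bounded interval, with endpoints
$0\le x_1<x_2$. Let $l$ be the affine function which agrees with $f$ at $\sech^2x_1$ and $\sech^2x_2$. By concavity,
$(f-l)(\sech^2x)\,(h(x)-h_*(x))\ge0$ for all $x>0$. The term with $l$ integrates to zero, which proves (\ref{convex}).

Finally, the density of $|X_*|$ gives
$$
\E f_v(\sech^2X_*)=e^{-(a_*+v)/2}\,\E\sech(\sqrt{a_*}\,z+\sqrt v\,z')=1-\rho(a_*+v).
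$$
Together with (\ref{convex}), this proves (ii). $\Box$

\subsection{Selection of a replica symmetric solution}
The first two equations in (\ref{RSeq}) can have many solutions. We select one by means of the continuous function
$$
\phi(m):=\min_{0\le q\le m}\Phi(m,q)\ \ge F(m).
$$

\begin{lemma}\label{saddle}
Let $\beta\le\bN$, and let $m$ maximize $\phi$ on $[0,1]$. There exists $q\in[0,m]$ such that
$$
\Phi(m,q)=\phi(m),\qquad\bar q=q,\qquad\bar m\ge m.
$$
\end{lemma}
\Proof
We first find a minimizer $q$ with $\bar m\ge m$. If $m=0$, take $q=0$. Otherwise let $m'<m$, and let $q'\le m'$ attain $\phi(m')$. Then
$\Phi(m,q')\ge\phi(m)\ge\Phi(m',q')$. By (\ref{grad}), there is $r\in(m',m)$ with $\bar m(\xi'(q'),\eta'(r))\ge r$.
Any limit point $q$ of $q'$ as $m'\uparrow m$ attains $\phi(m)$ and has $\bar m\ge m$. In particular $m<1$.

Minimality and (\ref{grad}) give $\bar q\ge q$. Suppose that $\bar q>q$. Then $\Phi(m,\cdot)$ strictly decreases just to the right of $q$,
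so $q=m$. Since $b\ge a$, Lemma \ref{gauge} gives $\bar m\ge\bar q>m$. By continuity and the monotonicity of $\bar m$ in $a$, there is $\epsilon>0$ such that
$$
\bar m(\xi'(q'),\eta'(r))>r\qquad\text{for }m\le r\le m+\epsilon,\quad0\le q'\le r .
$$
In this region $\Phi$ is strictly increasing in its first argument. It is also strictly increasing along the diagonal, because for $r>m$
$$
\frac{d}{dr}\Phi(r,r)=\eta''(r)(\bar m-r)-\tfrac12\xi''(r)(\bar q-r)\ge\big(\eta''(r)-\tfrac12\xi''(r)\big)(\bar m-r)>0.
$$
Every point $(m+\epsilon,q')$ of the region is reached from $(m,\min\{q',m\})$ by these two moves.
Hence $\phi(m+\epsilon)>\phi(m)$, a contradiction. $\Box$

\begin{lemma}\label{suff}
Let $\beta\le\bN$ and take $(m,q)$ from Lemma \ref{saddle}. If
\begin{equation}
B_\xi(t,q)\le I(t):=\int_0^\infty(t-S(v))_+\,dv\qquad\text{for all }t\in[q,1),\label{BI}
\end{equation}
then
\begin{equation}
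p_\infty=\max_{0\le m\le1}\ \min_{0\le q\le m}\Phi(m,q).\label{RS}
\end{equation}
Whenever {\rm(\ref{RS})} holds, the model is replica symmetric, and the atom of $\nu_{\eta'(m')}$ lies in $[0,m']$ for each $m'\in\cal M$.
\end{lemma}
\Proof
We check (\ref{crit}). Suppose that $W$ has a positive maximum on $[q,1]$, attained at $t$. Then $t<1$ because $\Gamma(1)<1$.
Therefore $S(v)=t$ for $v=\xi'(t)-a$. Since $S$ is increasing,
$$
W(t)=\int_0^vS(v')dv'-\int_q^tr\xi''(r)dr=\int_0^v(S(v')-t)dv'+B_\xi(t,q)=B_\xi(t,q)-I(t).
$$
This contradicts (\ref{BI}), so $W\le0$ on $[q,1]$.

As $\Gamma(q)=q$, the right derivative of $\Gamma$ at $q$ is then at most $1$. By (\ref{Sprop}) it equals $\xi''(q)\E\sech^4X$.
If $q>0$, the Hermite expansion of $\tanh(\sqrt a\,z+b)$ writes $\Gamma$ on $[0,q]$ as a power series in $\xi'(t)/a$ with nonnegative coefficients.
Thus $\Gamma$ is convex there, and its left derivative at $q$ is again $\xi''(q)\E\sech^4X\le1$.
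It follows that $\Gamma(t)\ge t$ and $W(t)\le0$ on $[0,q]$.

By (P3), $F(m)=\Phi(m,q)=\max\phi$. Since $F\le\phi$, this proves (\ref{RS}).

If (\ref{RS}) holds and $m'\in\cal M$, then $F(m')=\max\phi\ge\phi(m')\ge F(m')$.
Hence $F(m')=\Phi(m',q')$ for some $q'\le m'$, and $\nu_{\eta'(m')}=\delta_{q'}$. $\Box$

\subsection{Absence of replica-symmetry breaking}

\begin{theorem}\label{four}
If $\beta\le\bN/4$, the model is replica symmetric and its pressure is given by {\rm(\ref{RS})}.
For each $m\in\cal M$, the corresponding overlap $q$ satisfies $q\le m$ and {\rm(\ref{RSeq})}.
\end{theorem}
\Proof
The idea is that disorder strong enough to violate (\ref{BI}) would come with a ferromagnetic interaction so strong that the
configuration with all spins up would beat the selected solution.

Take $(m,q)$ from Lemma \ref{saddle} and put
$$
u:=1-q,\qquad w:=1-m,\qquad k:=B_\xi(1,q)/u^2.
$$
Note that $0<u\le1-\bar m^2\le2w$ and $b=\eta'(m)\ge4\xi'(q)=4a$.

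Since $\log2\cosh x\ge x$, we have $\phi(1)\ge\eta(1)$, and hence $\Phi(m,q)\ge\eta(1)$.
Write $\log2\cosh x=x+\log(1+e^{-2x})$, and use (\ref{log}) and $\bar m\ge m$. This gives
\begin{equation}
B_\eta(1,m)\le\E\log(1+e^{-2X})+\tfrac12B_\xi(1,q)\le2w-\tfrac34u+\tfrac12ku^2.\label{allup}
\end{equation}
The quotient
\begin{equation}
\frac{B_\xi(t,s)}{(t-s)^2}=\int_0^1(1-r)\,\xi''((1-r)s+rt)\,dr\label{quot}
\end{equation}
is nondecreasing in both $s$ and $t$. As $q\le m$, we get $B_\eta(1,m)\ge4B_\xi(1,m)\ge4kw^2$. Substitution in (\ref{allup}) yields
$$
2ku\big(4w^2-\tfrac12u^2\big)\le4uw-\tfrac32u^2=4w^2-\tfrac12u^2-(2w-u)^2.
$$
Since $4w^2-u^2/2>0$, we conclude that $2ku\le1$. For $q\le t<1$, the monotonicity of (\ref{quot}) and Lemma \ref{compare}(i) now give
$$
B_\xi(t,q)\le k(t-q)^2\le\frac{(t-q)^2}{2u}\le I(t).
$$
Lemmas \ref{suff} and \ref{pressure} finish the proof. $\Box$

\begin{notes}
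The sufficient condition $2ku\le1$ is an integrated form of the condition $\xi''(1)(1-q)\le1$ of
{\rm\cite[Lemma 6.1]{JT}}. The new point is that {\rm(\ref{allup})} enforces it at the selected solution, for every mixture.
\end{notes}

For the next theorem, consider the model with the same $\xi$ on the NM, in an additional Gaussian field whose mean and variance in $-\beta H$ both equal $\gamma$.
This is the type of symmetry breaking field used in \cite{IS}. The mean field equation of that model is
\begin{equation}
t=\rho(\xi'(t)+\gamma).\label{NMeq}
\end{equation}

\begin{theorem}\label{one}
Suppose that {\rm(\ref{NMeq})} has exactly one solution $t\in[0,1]$ for every $\gamma>0$. If $\beta\le\bN$, then all conclusions of Theorem \ref{four} hold.
The assumption on {\rm(\ref{NMeq})} is satisfied at every temperature if
\begin{equation}
\Delta_{p+1}^2\le(p-1)\Delta_p^2\qquad\text{for all }p\ge2.\label{class}
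\end{equation}
\end{theorem}
\Proof
Put $D(t):=\rho^{-1}(t)-\xi'(t)$ on $[0,1)$, so that (\ref{NMeq}) reads $D(t)=\gamma$. The function $D$ is continuous, $D(0)\le0$, and $D(t)\to\infty$ as $t\to1$.

Assume first that $\eta'(0)>\xi'(0)$, and take $(m,q)$ from Lemma \ref{saddle}. Then $b>a$, and Lemma \ref{compare}(ii) gives $D(q)=a_*-a>0$.
This value is taken only once. By the intermediate value theorem, $D(r)\ge D(q)$ for all $r\ge q$. Using Lemma \ref{compare}(ii) again, we obtain
$$
I(t)\ge\int_0^\infty(t-\rho(a_*+v))_+dv=\int_q^t(\rho^{-1}(r)-a_*)dr\ge\int_q^t(\xi'(r)-a)dr=B_\xi(t,q).
$$
Lemma \ref{suff} gives (\ref{RS}).

In general, add a small uniform field, which replaces $\eta(t)$ by $\eta(t)+\epsilon t$. Both sides of (\ref{RS}) are continuous in $\epsilon$,
so (\ref{RS}) holds at $\epsilon=0$. The other conclusions follow from Lemmas \ref{suff} and \ref{pressure}.

Now assume (\ref{class}). The coefficients of $\xi''$ form a nonincreasing sequence, so $(1-t)\xi''(t)$ is positive and nonincreasing on $[0,1)$.
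The ratio $\rho'(s)/(1-\rho(s))$ is the mean of $\sech^2x$ under the density proportional to $e^{-x^2/2s}\sech x$ on $x>0$.
These densities have a strictly monotone likelihood ratio, so the mean strictly decreases in $s$. With $s=\rho^{-1}(t)$, the function
$$
\rho'(s)D'(t)=1-(1-t)\xi''(t)\,\frac{\rho'(s)}{1-\rho(s)}
$$
is therefore strictly increasing in $t$. Thus $D$ decreases on an initial interval, possibly empty, and strictly increases afterwards.
As $D(0)\le0$, it takes each positive value exactly once. $\Box$

\paragraph{Examples}
Condition (\ref{class}) places no restriction on $\Delta_1$. It holds for $Q=\{1,2\}$, so the SK model in a Gaussian random field is replica symmetric
whenever $\beta\Delta_1^2\le\mu_1$ and $\beta\Delta_2^2\le\mu_2$. It also holds for $Q=\{1,\dots,n\}$ with $\Delta_2=\dots=\Delta_n$, for every $n\ge2$.

\section{A mixed phase above the Nishimori temperature}
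We now show that the factor $4$ in Theorem \ref{four} cannot be replaced by $1$. Interactions of very high degree act only at overlaps close to $1$,
and they have been used to produce RSB in \cite{MS,AL}. The additional difficulty here is that each of them comes with an equally strong ferromagnetic term,
which tends to move the magnetization past the unstable region. We prevent this with a long geometric sequence of degrees.

For a large integer $n$, put
$$
d:=3n^2-20n,\qquad p_0:=2\big\lceil\tfrac124^{-n}e^{2d+n}\big\rceil,\qquad p_j:=2^jp_0,\qquad N:=4^np_0 .
$$
Let $Q=\{2,p_0,\dots,p_{2n-1}\}$ and
\begin{equation}
\Delta_2^2=n^2,\qquad\mu_2=n^2+d,\qquad\Delta_{p_j}^2=\mu_{p_j}=n\,(p_j-1)!\quad(0\le j<2n).\label{model}
\end{equation}
All degrees are even, and $\bN=1$. At $\beta=1$, the model is obtained from a point of the NM by increasing only the ferromagnetic pair coupling $\mu_2$.

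\begin{theorem}\label{RSB}
For all sufficiently large $n$ and all $\beta\in[1-n^{-2},1]$, the model {\rm(\ref{model})} has no $m\in\cal M$ for which $\nu_{\eta'(m)}$ is a point mass. Moreover,
$$
\liminf_{L\to\infty}\E\langle m_L^2\rangle\ge\frac12,\qquad
\liminf_{L\to\infty}\E\big\langle(R_{1,2}^{p_0}-\langle R_{1,2}^{p_0}\rangle)^2\big\rangle>0 .
$$
\end{theorem}
\Proof
All error terms refer to $n\to\infty$ and are uniform in $\beta$ and in $m\in\cal M$. Define
$$
\theta(t):=n^2t+n\sum_{j=0}^{2n-1}t^{p_j-1},\qquad\text{so that }\theta(1)=3n^2.
$$
On $[0,1]$ we have $\xi'(t)=\beta^2\theta(t)=\theta(t)+O(1)$ and $\eta'(t)=\theta(t)+td+O(1)$.

\medskip\noindent{\it Step 1: the magnetization is close to $1$.}
The standard bound on the maximum of $2^L$ Gaussian variables gives
$$
b\le P(b)\le b+\log2+\sqrt{2\xi(1)\log2}=b+O(n).
$$
For $m\in\cal M$, the inequality $F(m)\ge F(1)\ge\eta(1)$ thus implies $B_\eta(1,m)=O(n)$. Since $\eta''\ge n^2$, we get $1-m=O(n^{-1/2})$.
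The bound on $\E\langle m_L^2\rangle$ follows from Lemma \ref{pressure}.

Suppose from now on that $\nu_{\eta'(m)}=\delta_q$. We show that the two equations in (\ref{RSeq}) contradict the inequality in (\ref{RSeq}).
Put $w=1-m$ and $u=1-q$. We have $b\ge(4-o(1))n^2$ and $a\le3n^2$. Jensen's inequality and Lemma \ref{gauge} give $m^2\le q\le m$.
In particular, $a\ge(1-o(1))n^2$.

\medskip\noindent{\it Step 2: estimates for one spin.}
Let $\kappa(x):=1/(1+e^{-2x})$ and $Y:=\sqrt a\,z+b-2a$. Tilting the law of $X$ by $e^{-2X}$ gives
\begin{equation}
\begin{gathered}
w=2e^{-2(b-a)}\E\kappa(Y),\qquad u=4e^{-2(b-a)}\E\kappa(Y)^2,\\
\E\sech^4X=16e^{-2(b-a)}\E\kappa(Y)^3(1-\kappa(Y)).
\end{gathered}\label{tilt}
\end{equation}
In particular $w\le u\le e^{-n^2}$. Therefore
\begin{equation}
b-a=d+\theta(m)-\theta(q)+O(1),\qquad b-2a\ge d-\theta(1)-O(1)=-20n-O(1).\label{ba}
\end{equation}
Thus $(b-2a)/\sqrt a$ is bounded below, and $\E\kappa(Y)$ is bounded away from zero.
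The density of $Y$ is $O(1/n)$, so $\E\kappa(Y)(1-\kappa(Y))=O(1/n)$. By (\ref{tilt}),
\begin{equation}
u=2w\,(1-O(1/n)),\qquad\log w=-2(b-a)+O(1).\label{uw}
\end{equation}

\medskip\noindent{\it Step 3: the location of the solution.}
Put $\tau:=-N\log m$. By (\ref{uw}) and $q\ge m^2$, we can write $q=m^{2-\epsilon}$ with $0\le\epsilon=O(1/n)$. With $y_j:=-p_j\log m$,
$$
0\le q^{p_j}-m^{2p_j}\le\epsilon y_je^{-y_j}.
$$
The sum $\sum_jy_je^{-y_j}$ is bounded by an absolute constant, because $y_{j+1}=2y_j$.
Replacing the exponents $p_j-1$ by $p_j$ in $\theta(m)$ and $\theta(q)$ costs $O(n^2u)$. The remaining sum telescopes:
$$
\theta(m)-\theta(q)=n\sum_{j=0}^{2n-1}(m^{p_j}-m^{2p_j})+O(1)=n\big(e^{-\tau/4^n}-e^{-\tau}\big)+O(1).
$$
Since $\log N=2d+n+o(1)$, equations (\ref{ba}) and (\ref{uw}) give
$$
\log\tau=n-2n\big(e^{-\tau/4^n}-e^{-\tau}\big)+O(1).
$$
The bracket is nonnegative, so $\tau=O(e^n)$ and $n\tau/4^n\to0$. Hence
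$$
\log\tau=n(2e^{-\tau}-1)+O(1).
$$
If $\tau$ stayed above $\log2$ by a fixed amount along a subsequence, the right-hand side would tend to $-\infty$ while the left-hand side is bounded below.
If it stayed below $\log2$ by a fixed amount, the right-hand side would tend to $+\infty$ while the left-hand side is negative. Therefore
\begin{equation}
\tau\to\log2,\qquad Nu\to2\log2.\label{tau}
\end{equation}

\medskip\noindent{\it Step 4: violation of the AT condition.}
Keep only the term of degree $p_{2n-1}=N/2$ in $\xi''$, and use $q^{N/2}\ge m^N=e^{-\tau}$. By (\ref{tau}),
\begin{equation}
u\,\xi''(q)\ge(1-o(1))\,n\,\frac{Nu}{2}\,e^{-\tau}=(1-o(1))\frac{n\log2}{2}.\label{A1}
\end{equation}
Also $\theta(1)-\theta(q)\le u(n^2+nN)\le3n/2$ for large $n$. Consequently
$$
2a-b\ge\theta(1)-d-2(\theta(1)-\theta(q))-O(1)\ge16n.
$$
Together with (\ref{ba}), this shows that $s:=(2a-b)/\sqrt a$ is positive and bounded.
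Let $g$ be the standard Gaussian density. Since $a\to\infty$ and $\int_{\mathbb R}\kappa^3(1-\kappa)dx=1/6$,
$$
\E\kappa(Y)^2=\mathbb P(z>s)+o(1),\qquad\sqrt a\,\E\kappa(Y)^3(1-\kappa(Y))=\tfrac16g(s)+o(1).
$$
Now (\ref{tilt}), the inequality $g(s)\ge s\,\mathbb P(z>s)$ and $a\le3n^2$ give
\begin{equation}
\frac{\E\sech^4X}{u}\ge(1-o(1))\frac{2(2a-b)}{3a}\ge(1-o(1))\frac{32}{9n}.\label{A2}
\end{equation}
The product of (\ref{A1}) and (\ref{A2}) is
$$
\xi''(q)\,\E\sech^4X\ge\frac{16\log2}{9}-o(1).
$$
As $16\log2/9>1.2$, this contradicts (\ref{RSeq}) for large $n$. Hence no $\nu_{\eta'(m)}$ with $m\in\cal M$ is a point mass.
Lemma \ref{variance}(ii) with $p=p_0$ gives the last claim. $\Box$

\section{Conclusions and discussions}
Let $c_*$ be the infimum of the constants $c$ for which $\beta\le\bN/c$ implies replica symmetry in every mean field model of Section 2.
Theorems \ref{four} and \ref{RSB} show that
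$$
1<c_*\le4 .
$$
The NM therefore controls RSB uniformly over all finite mixtures, but it is not itself the boundary of the protected region.

Theorem \ref{one} says when the whole high temperature side is protected. RSB can occur there only if the mean field equation (\ref{NMeq}) on the NM
has several solutions for some positive field, as happens near a first order transition. In the regions covered by Theorems \ref{four} and \ref{one},
the equilibrium solutions satisfy $q\le m$, in agreement with the expectation in \cite{N2}. If in addition the equilibrium magnetization is unique, and
$\Delta_p,\Delta_{p'}>0$ for some $p<p'$ with $p'$ even, then $|m_L|$ and $|R_{1,2}|$ are self-averaging there by Lemma \ref{variance}(i).

Theorem \ref{RSB} shows that the picture of \cite{NS}, with mixed phases only on the low temperature side, does not carry over to all mixtures.
Starting on the NM, one can create a mixed phase by strengthening a ferromagnetic coupling and slightly raising the temperature.

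The value of $c_*$ is not determined here. In the model (\ref{model}), the ratio $\mu_2/\Delta_2^2$ is close to $4$, while the other ratios equal $1$.
When all ratios are equal and the assumption of Theorem \ref{one} fails, our results do not decide the interval $\bN/4<\beta<\bN$.
The proofs rely on the Parisi formula, and they do not apply to the short-range models of \cite{IS}.

\end{document}
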